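# Hybrid XPath with Intuitionistic Implication and Classical Data Equality Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequent calculus $\mathbf G$ of Areces, Cassano, Dutto and Fervari is complete for the decidable logic $\mathrm{HXPath_D}$. Call an application of its right implication rule *classical* if it has side expressions in the consequent. We determine how far classical steps can be removed when all other rules, including cut and the data rules, are kept. A valid sequent with $m$ expressions in its consequent has a proof with at most $m$ classical steps, and this bound is optimal. Whether the last step can be removed is undecidable. This holds for sequents with one proposition symbol, one nominal, one modality and one comparison, each having a cut-free proof of eleven lines. With conjunction and disjunction as primitives, undecidability survives the addition of any intermediate logic of infinite width.

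## 1 Introduction

Queries over data graphs follow edges, jump to keys, and compare the values they find. The modal logic $\mathrm{HXPath_D}$ has all three operations. It was axiomatized in [5], and it is decidable [4, 5]. Areces, Cassano, Dutto and Fervari [2, 3] then gave it a sound and complete sequent calculus $\mathbf G$.

The right implication rule of $\mathbf G$ allows side expressions in the consequent. This makes the rule invertible, and it makes implication classical. Forbidding these expressions, as Maehara did for first-order logic [16], gives a subsystem $\mathbf J$. Its proofs remain correct when the labels of a graph are learned gradually. Incomplete information in data graphs is studied axiomatically in [1], with a different language and different models. Without data, intuitionistic hybrid logic [8] is decidable, as Galmiche and Salhi showed using a sequent calculus [11].

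In this article we ask how far the completeness theorem for $\mathbf G$ can be pushed towards $\mathbf J$. We prove the following.

- One classical step for each expression in the consequent always suffices, and sometimes all of them are needed (Thm. 10).
- Provability in $\mathbf J$ is $\Sigma^0_1$-complete. When the last classical step can be removed, the cost in proof size has no computable bound (Thm. 16 and Cor. 17).
- No effective calculus is sound and complete for finite graphs with gradually learned labels, even without keys (Thm. 18).
- With primitive $\land$ and $\lor$, adding an intermediate logic of infinite width does not restore decidability. Over rooted Kripke frames of bounded height, validity is decidable exactly when the frames have bounded size (Thms. 20 and 21).

The data rules of $\mathbf G$ are left unchanged throughout, so any two data values are provably equal or different.

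The closest earlier argument is that of Kontchakov, Kurucz and Zakharyaschev for two-variable intuitionistic logic [15]. We borrow their idea of singling out one grid point at a later stage of a Kripke model. Their sentences apply implication to statements about arbitrary pairs of points, whereas implication in $\mathrm{HXPath_D}$ connects properties of a single node. We therefore build the grid out of data values and close its squares by refuting inequalities, much as is done for queries with inequalities in [14]. We also use Friedman's relativized negation [10]. The upper bound in Thm. 10 adapts Glivenko's argument [12].

**Outline.** Secs. 2 and 3 present the logic and the calculi. Secs. 4 to 6 treat soundness, derived rules and completeness. Sec. 7 contains the reduction, and Sec. 8 extends it to intermediate logics.

## 2 Hybrid XPath with Data

Fix countably infinite sets $\mathsf{Prop}$ and $\mathsf{Nom}$, and finite non-empty sets $\mathsf{Mod}$ and $\mathsf{Cmp}$.

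**Definition 1.** *Path expressions* and *node expressions* are given by
$$\alpha,\beta ::= \mathsf a \mid i{:} \mid \varphi? \mid \alpha\beta,$$
$$\varphi,\psi ::= p \mid i \mid \bot \mid \varphi\to\psi \mid @_i\varphi \mid \langle\mathsf a\rangle\varphi \mid \langle\alpha\mathbin{\blacktriangle}\beta\rangle,$$
where $p\in\mathsf{Prop}$, $i\in\mathsf{Nom}$, $\mathsf a\in\mathsf{Mod}$, and $\blacktriangle$ is $=_{\mathsf c}$ or $\neq_{\mathsf c}$ for some $\mathsf c\in\mathsf{Cmp}$. We usually omit $\mathsf c$. The abbreviations are those of [3]:
$$\top:=\bot\to\bot,\quad \neg\varphi:=\varphi\to\bot,\quad \varphi\lor\psi:=\neg\varphi\to\psi,\quad \varphi\land\psi:=\neg(\varphi\to\neg\psi),$$
$$\langle j{:}\rangle\varphi:=@_j\varphi,\quad \langle\psi?\rangle\varphi:=\psi\land\varphi,\quad \langle\alpha\beta\rangle\varphi:=\langle\alpha\rangle\langle\beta\rangle\varphi,\quad [\alpha]\varphi:=\neg\langle\alpha\rangle\neg\varphi,\quad \epsilon:=\top?.$$

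In our models the graph and its data are fixed, while the labels grow.

**Definition 2.** A *staged model* consists of:

- a non-empty poset $(W,\le)$ of *stages* and a non-empty set $N$ of nodes;
- binary relations $R_{\mathsf a}$ and equivalence relations $\approx_{\mathsf c}$ on $N$;
- an assignment $g:\mathsf{Nom}\to N$;
- an up-set $V(p,n)\subseteq W$ for each $p\in\mathsf{Prop}$ and $n\in N$.

It is *finite* if $W$ and $N$ are finite.

For up-sets $X$ and $Y$, let $X\Rightarrow Y$ be the set of $w$ such that every $w'\ge w$ in $X$ is in $Y$. Let $\neg X$ be $X\Rightarrow\emptyset$.

**Definition 3.** The *value* $\|\varphi\|_n\subseteq W$ is defined as follows. The value $\|i\|_n$ is $W$ if $g(i)=n$, and is $\emptyset$ otherwise. Further,
$$\|p\|_n=V(p,n),\qquad \|\bot\|_n=\emptyset,\qquad \|\varphi\to\psi\|_n=\|\varphi\|_n\Rightarrow\|\psi\|_n,\qquad \|@_i\varphi\|_n=\|\varphi\|_{g(i)},$$
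$$\|\langle\mathsf a\rangle\varphi\|_n=\bigcup_{nR_{\mathsf a}n'}\|\varphi\|_{n'},\qquad \|\langle\alpha=_{\mathsf c}\beta\rangle\|_n=\bigcup_{n'\approx_{\mathsf c}n''}\big(\|\alpha\|_{n,n'}\cap\|\beta\|_{n,n''}\big).$$
The clause for $\neq_{\mathsf c}$ uses $\not\approx_{\mathsf c}$. Here $\|\alpha\|_{n,n'}$ is the value of $\langle\alpha\rangle j$ at $n$ after a nominal $j$ not in $\alpha$ is reassigned to $n'$. The recursion is first on the number of occurrences of comparisons, and then on length.

Models with one stage are the hybrid data models of [3], with the same truth conditions. We call a value *crisp* if it is $W$ or $\emptyset$.

**Proposition 4.**

1. Values are up-sets. They are unchanged by reassigning a nominal that does not occur, or by replacing a nominal with another name of the same node.
2. An expression without proposition symbols has a crisp value, given by its classical truth value.
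3. Let $\alpha=\alpha_1\,\psi?\,\alpha_2$, where $\alpha_1$ and $\alpha_2$ have no tests and may be missing. Then $\|\alpha\|_{n,n'}$ is the union of the sets $\neg\neg\|\psi\|_{n''}$ such that $\alpha_1$ leads from $n$ to $n''$ and $\alpha_2$ leads from $n''$ to $n'$.

*Proof.* Items 1 and 2 follow by induction along Def. 3. For item 3, $\langle\alpha\rangle j$ is $\langle\alpha_1\rangle\neg(\psi\to\neg\langle\alpha_2\rangle j)$. At $n''$, the expression after $\langle\alpha_1\rangle$ has value $\neg\neg\|\psi\|_{n''}$ if $\langle\alpha_2\rangle j$ has value $W$, and has value $\emptyset$ otherwise. The prefix $\langle\alpha_1\rangle$ takes the union. ∎

## 3 Two Sequent Calculi for $\mathrm{HXPath_D}$

**Definition 5.** A *sequent* $\Gamma\vdash\Delta$ is a pair of finite sets of expressions of the form $@_i\varphi$ or $\langle i{:}\mathbin{\blacktriangle}j{:}\rangle$. Commas denote unions. The values of these expressions do not depend on the node.

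A stage *refutes* the sequent if it belongs to the value of every member of $\Gamma$ and of no member of $\Delta$. The sequent is *valid in* a staged model if no stage refutes it under any assignment. It is *valid* if it is valid in every model with one stage.

We recall the rules of $\mathbf G$ from [3]. In the table, a common context $\Gamma\vdash\Delta$ is to be added to every sequent of a rule. Fresh nominals are distinct and do not occur in the conclusion.

| Rule | Premisses | Conclusion |
|---|---|---|
| (Ax) | none | $\delta\vdash\delta$, for $\delta$ of the form $@_ip$, $@_ij$ or $\langle i{:}=j{:}\rangle$ |
| ($\bot$) | none | $@_i\bot\vdash$ |
| ($\to$L) | $\vdash @_i\varphi$ and $@_i\psi\vdash$ | $@_i(\varphi\to\psi)\vdash$ |
| ($\to$R) | $@_i\varphi\vdash @_i\psi$ | $\vdash @_i(\varphi\to\psi)$ |
| (@L) | $@_i\varphi\vdash$ | $@_j@_i\varphi\vdash$ |
| (@R) | $\vdash @_i\varphi$ | $\vdash @_j@_i\varphi$ |
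| ($\langle\mathsf a\rangle$L), $j$ fresh | $@_i\langle\mathsf a\rangle j,\ @_j\varphi\vdash$ | $@_i\langle\mathsf a\rangle\varphi\vdash$ |
| ($\langle\mathsf a\rangle$R) | $@_i\langle\mathsf a\rangle j\vdash @_i\langle\mathsf a\rangle\varphi,\ @_j\varphi$ | $@_i\langle\mathsf a\rangle j\vdash @_i\langle\mathsf a\rangle\varphi$ |
| ($\langle\blacktriangle\rangle$L), $j,k$ fresh | $@_i\langle\alpha\rangle j,\ @_i\langle\beta\rangle k,\ \langle j{:}\mathbin{\blacktriangle}k{:}\rangle\vdash$ | $@_i\langle\alpha\mathbin{\blacktriangle}\beta\rangle\vdash$ |
| ($\langle\blacktriangle\rangle$R) | $@_i\langle\alpha\rangle j,\ @_i\langle\beta\rangle k\vdash @_i\langle\alpha\mathbin{\blacktriangle}\beta\rangle,\ \langle j{:}\mathbin{\blacktriangle}k{:}\rangle$ | $@_i\langle\alpha\rangle j,\ @_i\langle\beta\rangle k\vdash @_i\langle\alpha\mathbin{\blacktriangle}\beta\rangle$ |
| (NEqL) | $\vdash\langle i{:}=j{:}\rangle$ | $\langle i{:}\neq j{:}\rangle\vdash$ |
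| (NEqR) | $\langle i{:}=j{:}\rangle\vdash$ | $\vdash\langle i{:}\neq j{:}\rangle$ |

Eight further rules, read upwards, add one expression to the antecedent:

- (@T) adds $@_ii$, (Nom) adds $@_ij$ for fresh $j$, and (EqT) adds $\langle i{:}=i{:}\rangle$.
- (@5) adds $@_jk$ given $@_ij$ and $@_ik$.
- (Eq5) adds $\langle j{:}=k{:}\rangle$ given $\langle i{:}=j{:}\rangle$ and $\langle i{:}=k{:}\rangle$.
- (S₁) adds $@_j\varphi$ given $@_ij$ and $@_i\varphi$, for $\varphi$ of the form $p$, $\bot$ or $\langle\mathsf a\rangle k$.
- (S₂) adds $@_i\langle\mathsf a\rangle k$ given $@_jk$ and $@_i\langle\mathsf a\rangle j$.
- (S₃) adds $\langle j{:}=k{:}\rangle$ given $@_ij$ and $\langle i{:}=k{:}\rangle$.

The structural rules are weakening on either side and (Cut), which infers $\Gamma,\Gamma'\vdash\Delta,\Delta'$ from $\Gamma\vdash\Delta,\delta$ and $\delta,\Gamma'\vdash\Delta'$. Proofs are finite trees.

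**Theorem 6** ([3, Thms. 11 and 16]). A sequent is provable in $\mathbf G$ iff it is valid.

**Definition 7.** A *classical step* is an application of ($\to$R) whose context has $\Delta\neq\emptyset$. A *proof in* $\mathbf J$ is a proof in $\mathbf G$ with no classical step. We write $\Gamma\vdash_{\mathbf J}\Delta$ when there is one.

*Remark.* We keep (Cut), and do not use the cut elimination theorem of [2, 3]. For the rules as printed, that theorem needs an amendment. In a cut-free derivation of the valid sequent $\vdash @_i\langle\epsilon=\epsilon\rangle$, antecedents contain only expressions $@_jk$ and $\langle j{:}=k{:}\rangle$. So ($\langle\blacktriangle\rangle$R) never applies, and no axiom is reached.

## 4 Soundness

**Lemma 8 (Soundness).** Let $\mathfrak M$ be a staged model. Every inference of $\mathbf J$ preserves validity in $\mathfrak M$. So does a classical step introducing $@_i(\varphi\to\psi)$, provided that $@_i\varphi$ has a crisp value under every assignment.

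*Proof.* No stage refutes an axiom. Suppose that $w$ refutes the conclusion of an inference under some assignment. We find a refutation of a premiss.

**($\to$R).** Some $w'\ge w$ is in the value of $@_i\varphi$ and not in that of $@_i\psi$. The members of $\Gamma$ persist to $w'$, so $w'$ refutes the premiss if $\Delta=\emptyset$. If the value of $@_i\varphi$ is crisp, then it is $W$, and $w$ itself refutes the premiss for any $\Delta$.

**($\to$L).** If $w\in X\Rightarrow Y$, then $w\notin X$ or $w\in Y$. So $w$ refutes one of the premisses.

**($\langle\mathsf a\rangle$L), ($\langle\blacktriangle\rangle$L), (Nom).** In the first two cases, $w$ belongs to a term of the union in Def. 3. Reassign the fresh nominals to the nodes indexing that term. For (Nom), reassign $j$ to $g(i)$. Then $w$ refutes the premiss.

**($\langle\mathsf a\rangle$R), ($\langle\blacktriangle\rangle$R).** The value of $@_i\langle\alpha\rangle j$ is $\|\alpha\|_{g(i),g(j)}$. If $w$ were in the value of the new expression on the right, it would be in the value of the principal one. So $w$ refutes the premiss.

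**Remaining cases.** The rules (@L) and (@R) preserve values. The expressions $@_ij$, $@_i\langle\mathsf a\rangle j$ and $\langle i{:}\mathbin{\blacktriangle}j{:}\rangle$ have their classical meaning by Prop. 4. Hence $w$ refutes the premiss of each remaining nominal or data rule. The structural rules are immediate. ∎

## 5 Derived Rules

The *complement* $\overline\delta$ of $\delta=@_i\varphi$ is $@_i\neg\varphi$. The expressions $\langle j{:}=k{:}\rangle$ and $\langle j{:}\neq k{:}\rangle$ are complements of each other. From now on $x,y,z$ also range over nominals, and weakenings are left implicit.

**Lemma 9.** The following sequents and rules are derivable in $\mathbf J$.

- **(Id)** $\delta\vdash\delta$.
- **(MP)** $@_x\varphi,\ @_x(\varphi\to\psi)\vdash @_x\psi$.
- **(Jump)** $@_k\varphi\vdash @_x@_k\varphi$ and $@_x@_k\varphi\vdash @_k\varphi$.
- **(Edge)** $@_x\langle\mathsf a\rangle y,\ @_y\varphi\vdash @_x\langle\mathsf a\rangle\varphi$.
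- **(Test)** $@_x\psi,\ @_x\varphi\vdash @_x\langle\psi?\rangle\varphi$. Also $\vdash @_xx$ and $\vdash @_x\langle\epsilon\rangle x$.
- **(Cmp)** $@_x\langle\alpha\rangle j,\ @_x\langle\beta\rangle k,\ \langle j{:}\mathbin{\blacktriangle}k{:}\rangle\vdash @_x\langle\alpha\mathbin{\blacktriangle}\beta\rangle$.
- **(Trans)** $\langle z{:}=y{:}\rangle,\ \langle y{:}=x{:}\rangle\vdash\langle z{:}=x{:}\rangle$.
- **(Dec)** $\vdash\langle j{:}=k{:}\rangle,\ \langle j{:}\neq k{:}\rangle$.
- **(Neg)** $\delta,\overline\delta\vdash\emptyset$.
- **(Split)** From $\delta,\Gamma\vdash\emptyset$ and $\overline\delta,\Gamma\vdash\emptyset$, infer $\Gamma\vdash\emptyset$.

*Proof.* We list rules from the conclusion upwards.

**(Id).** The atomic cases are (Ax) and ($\bot$), except that $\langle j{:}\neq k{:}\rangle$ uses (NEqR), (NEqL) and (Ax). We then use induction on length. For an implication, apply ($\to$R), which has no side expression on the right, and then ($\to$L). For $@$, diamonds and comparisons, apply the left rule and then the right rule.

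**(MP), (Jump), (Edge), (Cmp).** Each is one application of the corresponding rule of $\mathbf G$, followed by (Id).

**(Test).** A non-classical ($\to$R) leaves $@_x\psi,@_x\varphi,@_x(\psi\to\neg\varphi)\vdash @_x\bot$. This follows from (MP) twice and (Cut). The rule (@T) gives $\vdash @_xx$, and ($\to$R) with ($\bot$) gives $\vdash @_x\top$. Cutting these in gives $\vdash @_x\langle\epsilon\rangle x$.

**(Trans).** By (EqT) and (Eq5), add in turn $\langle z{:}=z{:}\rangle$, $\langle y{:}=z{:}\rangle$ and $\langle z{:}=x{:}\rangle$.

**(Dec).** Apply (NEqR) and (Ax).

**(Neg).** Use (MP), ($\bot$) and (Cut) if $\delta=@_i\varphi$. Otherwise use (NEqL) and (Ax).

**(Split).** The first premiss gives $\Gamma\vdash\overline\delta$. If $\delta=@_i\varphi$, this is by weakening and a non-classical ($\to$R). Otherwise it is by a cut with (Dec). Now cut with the second premiss. ∎

## 6 Completeness

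**Theorem 10.** Every valid sequent $\Gamma\vdash\Delta$ has a proof in $\mathbf G$ with at most $|\Delta|$ classical steps. For every $m\ge1$, some valid sequent with $|\Delta|=m$ has no proof with fewer than $m$.

*Proof.* **Upper Bound.** We show by induction on a proof of $\Gamma\vdash\Delta$ in $\mathbf G$ that $\Gamma,\overline\Delta\vdash_{\mathbf J}\emptyset$.

- (Ax) becomes (Neg), and (Cut) becomes (Split). Right weakening becomes left weakening.
- ($\bot$) and the rules that affect only the antecedent are applied unchanged. For (NEqL) and (NEqR), premiss and conclusion have the same translation.
- For ($\to$L), apply (Split) to $@_i\varphi$. The case $@_i\neg\varphi$ is the hypothesis for the first premiss. The other case follows from (MP) and the hypothesis for the second.
- For (@R), ($\langle\mathsf a\rangle$R) and ($\langle\blacktriangle\rangle$R), apply (Split) to the new expression $\delta$ in the premiss. The case $\overline\delta$ is the inductive hypothesis. In the case $\delta$, the principal expression follows by (Jump), (Edge) or (Cmp), and (Neg) applies.
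- For ($\to$R), let $\kappa=@_i\neg(\varphi\to\psi)$, and let $\Sigma$ be the translated context. Since $@_i\psi\vdash_{\mathbf J}@_i(\varphi\to\psi)$, we have $@_i\psi,\kappa\vdash_{\mathbf J}\emptyset$. The inductive hypothesis and (Split) give $@_i\varphi,\kappa,\Sigma\vdash_{\mathbf J}\emptyset$. Hence $\kappa,\Sigma\vdash_{\mathbf J}@_i(\varphi\to\psi)$, and (Neg) applies.

For each $\delta\in\Delta$, the sequent $\vdash\delta,\overline\delta$ is either (Dec) or follows from (Id) by one classical step. Cutting once with each of them gives $\Gamma\vdash\Delta$. By Thm. 6, this covers every valid sequent.

**Lower Bound.** Consider the valid sequent
$$@_i\big(\neg p_1\to(\cdots\to(\neg p_m\to\bot))\big)\ \vdash\ @_ip_1,\dots,@_ip_m.$$
Let $\mathfrak M_t$ have one node, no edges, and stages $0<1$. Give $p_t$ the value $\{1\}$ and every other proposition symbol the value $\emptyset$. Then $\neg p_t$ has value $\emptyset$, so stage $0$ refutes the sequent.

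Let the *head* of $\varphi\to\psi$ and of $@_j\psi$ be the head of $\psi$. Any other expression is its own head. We claim that an expression with value $\{1\}$ in $\mathfrak M_t$ has head $p_t$.

The proof is by induction along Def. 3. Atoms and $@$ are immediate, and diamonds have value $\emptyset$. If $X\Rightarrow Y=\{1\}$, then $Y=\{1\}$. Finally, the head of $\langle\alpha\rangle j$ is $j$, $\bot$ or a diamond. Thus paths have crisp values, and so do comparisons.

Suppose a proof has fewer than $m$ classical steps. Choose $t$ so that none of them introduces an expression $@_j(\varphi\to\psi)$ where $\varphi$ has head $p_t$. By the claim and Lemma 8, the end-sequent is valid in $\mathfrak M_t$. This is a contradiction. ∎

## 7 Undecidability

By Thm. 10, a valid sequent with one expression on the right needs at most one classical step. We now show that no algorithm can tell whether it needs that one.

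**Definition 11.** A *domino system* $D$ consists of tiles $1,\dots,\ell$, with $\ell\ge1$, and two binary relations $K_1,K_2$ on them. Let $e_1=(1,0)$ and $e_2=(0,1)$. Let $C$ be a subset of $\mathbb Z^2$, or a *torus* $(\mathbb Z/h\mathbb Z)^2$ with $h\ge2$. A *tiling* of $C$ is a map $f$ from $C$ to tiles such that $(f(u),f(u+e_d))\in K_d$ whenever $d\in\{1,2\}$ and $u,u+e_d\in C$.

By König's lemma, $D$ tiles $\mathbb Z^2$ iff it tiles every square $\{0,\dots,h\}^2$.

**Theorem 12** ([6, 13]; see [7, Sec. 3.1]). The set of domino systems that do not tile $\mathbb Z^2$ is $\Sigma^0_1$-complete. No decidable set contains all of them while omitting all systems that tile a torus.

Fix $p$, $i$, $\mathsf a$ and $\mathsf c$. Grid points will be the data values of the successors of $i$, which we call *cells*. A cell stores the value of its neighbour in direction $d$ at the end of the path $\pi_d$, where $\pi_1:=\mathsf a$ and $\pi_2:=\mathsf{aa}$.

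**Definition 13.** For a domino system $D$, put
$${\sim}\varphi:=\varphi\to @_ip,\qquad \Box\varphi:={\sim}\langle\mathsf a\rangle{\sim}\varphi,$$
$$\tau_t:=\langle\mathsf a^{t+2}=\epsilon\rangle,\qquad \theta:={\sim}\tau_1\to(\cdots\to({\sim}\tau_\ell\to @_ip)),$$
$$\mu_d:=\langle i{:}\,\mathsf a\,p?\,\pi_d=\epsilon\rangle,\qquad \chi:=\langle\mathsf a\,\mu_1?\,\pi_2\neq\mathsf a\,\mu_2?\,\pi_1\rangle.$$
Let $\Gamma_D$ consist of $@_i\varphi$ for each $\varphi$ in the following list:

- **(H1)** $\langle\mathsf a\rangle\top$;
- **(H2)** $\Box\langle\pi_d=i{:}\,\mathsf a\rangle$, for $d\in\{1,2\}$;
- **(H3)** $\Box\theta$;
- **(H4)** ${\sim}\langle\mathsf a\,\tau_s?\,\pi_d=\mathsf a\,\tau_t?\rangle$, for $d\in\{1,2\}$ and tiles with $(s,t)\notin K_d$;
- **(H5)** ${\sim}\langle\mathsf a\rangle(p\to @_i\chi)$;
- **(H6)** ${\sim}\langle\mathsf a\rangle p$.

The sequent $S_D$ is $\Gamma_D\vdash @_ip$.

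Read $\tau_t$ as "this cell carries tile $t$", and read $p$ at a cell as a mark. Then $\mu_d$ holds at the $d$-neighbours of marked cells. When just one cell is marked, $\chi$ says that the square based at that cell fails to close. A non-classical ($\to$R) lets a proof mark one cell, examine its square, and discharge the mark.

**Lemma 14.** If $S_D$ is not provable in $\mathbf J$, then $D$ tiles $\mathbb Z^2$.

*Proof.* Call a finite set $\Gamma\supseteq\Gamma_D$ *open* if $\Gamma\nvdash_{\mathbf J}@_ip$. A nominal $x$ is a *cell* of $\Gamma$ if $\Gamma\vdash_{\mathbf J}@_i\langle\mathsf a\rangle x$. For cells $x$ and $x'$, write $x\to_d x'$ if, for some $y$,
$$\Gamma\vdash_{\mathbf J}@_x\langle\pi_d\rangle y\quad\text{and}\quad\Gamma\vdash_{\mathbf J}\langle y{:}=x'{:}\rangle.$$
Both notions are preserved when $\Gamma$ grows. We combine the sequents of Lemma 9 by (Cut) without further mention.

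If $x\to_d x'$, then (Test), (Edge) and (Jump) build the required paths, and (Cmp) yields
$$\Gamma,\ @_xp\ \vdash_{\mathbf J}\ @_{x'}\mu_d,\tag{1}$$
$$\Gamma,\ @_x\tau_s,\ @_{x'}\tau_t\ \vdash_{\mathbf J}\ @_i\langle\mathsf a\,\tau_s?\,\pi_d=\mathsf a\,\tau_t?\rangle.\tag{2}$$
We also need two facts about ${\sim}$:
$$\Gamma,@_x\varphi\vdash_{\mathbf J}@_ip\quad\text{implies}\quad\Gamma\vdash_{\mathbf J}@_x{\sim}\varphi,\tag{3}$$
$$@_x\varphi,\ @_x{\sim}\varphi\ \vdash_{\mathbf J}\ @_ip.\tag{4}$$
Fact (3) follows by (@R) and a non-classical ($\to$R). Fact (4) follows by (MP) and (Jump).

Let $\Gamma$ be open, and let $x$ be a cell of $\Gamma$.

**Boxes.** *If $@_i\Box\varphi\in\Gamma$, then $\Gamma,@_x\varphi$ is open.* Otherwise (3) and (Edge) give $\Gamma\vdash_{\mathbf J}@_i\langle\mathsf a\rangle{\sim}\varphi$. Then (4) contradicts the openness of $\Gamma$.

**Neighbours.** *For each $d$, some open extension of $\Gamma$ has a cell $x'$ with $x\to_d x'$.* By (H2), the set $\Gamma,@_x\langle\pi_d=i{:}\,\mathsf a\rangle$ is open. By ($\langle\blacktriangle\rangle$L), so is
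$$\Gamma,\quad @_x\langle\pi_d\rangle y,\quad @_x@_i\langle\mathsf a\rangle x',\quad\langle y{:}=x'{:}\rangle$$
for fresh $y$ and $x'$. By (Jump), $x'$ is a cell of this set.

**Tiles.** *The set $\Gamma,@_x\tau_t$ is open for some $t$.* Otherwise (3) gives $\Gamma\vdash_{\mathbf J}@_x{\sim}\tau_t$ for every $t$. Then $\Gamma,@_x\theta\vdash_{\mathbf J}@_ip$ by (MP) and (Jump). But $\Gamma,@_x\theta$ is open by (H3).

**Squares.** *If $x\to_1x_1$, $x\to_2x_2$ and $x_2\to_1x_3$, then $x_1\to_2x_3$ in some open extension of $\Gamma$.* After adding a neighbour of $x_1$, we may assume that $\Gamma\vdash_{\mathbf J}@_{x_1}\langle\pi_2\rangle z$ for some $z$. Let $y$ witness $x_2\to_1x_3$, and put $\Gamma'=\Gamma,\langle z{:}\neq y{:}\rangle$.

By (1), (Test) and (Edge), the set $\Gamma',@_xp$ proves both $@_i\langle\mathsf a\,\mu_1?\,\pi_2\rangle z$ and $@_i\langle\mathsf a\,\mu_2?\,\pi_1\rangle y$. We obtain in turn:
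$$\begin{array}{ll}
\Gamma',@_xp\vdash_{\mathbf J}@_i\chi&\text{by (Cmp)},\\
\Gamma'\vdash_{\mathbf J}@_x(p\to @_i\chi)&\text{by (@R) and a non-classical }({\to}\mathrm R),\\
\Gamma'\vdash_{\mathbf J}@_i\langle\mathsf a\rangle(p\to @_i\chi)&\text{by (Edge)},\\
\Gamma'\vdash_{\mathbf J}@_ip&\text{by (H5) and (4)}.
\end{array}$$
If $\Gamma,\langle z{:}=y{:}\rangle$ also proved $@_ip$, two cuts with (Dec) would give $\Gamma\vdash_{\mathbf J}@_ip$. So this set is open. In it, (Trans) gives $\langle z{:}=x_3{:}\rangle$, and hence $x_1\to_2x_3$.

**The Grid.** Fix $h$. The set $\Gamma_D$ is open by assumption. By (H1) and ($\langle\mathsf a\rangle$L), it has an open extension with a cell $x_{(0,0)}$.

Add neighbours up the first column, and then along each row. This gives cells $x_u$ for $u\in\{0,\dots,h\}^2$, with all horizontal links and with the vertical links of the first column. Closing squares column by column supplies the other vertical links. Finally, add an expression $@_{x_u}\tau_{f(u)}$ for each $u$, keeping the set open.

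If $(f(u),f(u+e_d))\notin K_d$ for two points of the square, then (2), (H4) and (4) contradict openness. So $f$ tiles the square. As $h$ was arbitrary, $D$ tiles $\mathbb Z^2$. ∎

For the converse, let $C$ be $\mathbb Z^2$ or a torus. A *$C$-marking* of a poset $W$ is a family of up-sets $(U_u)_{u\in C}$ for which there are stages $w_*$ and $w_u\ge w_*$ such that $w_u\in U_v$ iff $u=v$. It is *regular* if $\neg\neg U_u=U_u$ for all $u$.

The *fork* on $C$ consists of a root $w_*$ and pairwise incomparable stages $w_u$ above it. The sets $U_u=\{w_u\}$ form a regular $C$-marking of the fork, since $|C|\ge2$.

**Lemma 15.** Suppose that $D$ tiles $C$ and that $W$ has a regular $C$-marking. Then $S_D$ is refuted in a staged model over $W$ whose graph is a tree. The tree is finite if $C$ is.

*Proof.* Let $f$ be the tiling. The tree has a root $r=g(i)$ and, for each $u\in C$, an $\mathsf a$-chain
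$$r\longrightarrow u^0\longrightarrow u^1\longrightarrow\cdots\longrightarrow u^{\ell+2}.$$
The relation $\approx_{\mathsf c}$ is equality of the following data values. The nodes $u^0$ and $u^{f(u)+2}$ have value $u$. The nodes $u^1$ and $u^2$ have values $u+e_1$ and $u+e_2$. All other nodes share a value outside $C$. Put
$$Y=\bigcup_{u\neq v}(U_u\cap U_v),\qquad Z=\bigcup_u\big(U_u\cup(U_u\Rightarrow Y)\big).$$
Let $V(p,u^0)=U_u$ and $V(p,r)=Z$, and let $V$ be empty elsewhere.

We have $w_*\notin U_u$, since otherwise $w_v\in U_u$ for $v\neq u$. We have $w_*\notin U_u\Rightarrow Y$, since $w_u\in U_u\setminus Y$. So $w_*$ is outside $Z$, which is the value of $@_ip$.

It remains to show that (H1)–(H6) have value $W$ at $r$. Note that ${\sim}\varphi$ has value $W$ whenever the value of $\varphi$ is contained in $Z$. If $\varphi$ has value $W$ at every $u^0$, then ${\sim}\varphi$ has value $Z$ there, and so $\Box\varphi$ has value $W$ at $r$. We compute paths by Prop. 4(3). Every test below has value $W$, $\emptyset$ or some $U_u$, so regularity removes the double negations.

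**(H1), (H2).** The root has a successor, and $u^d$ has the same data value as $(u+e_d)^0$.

**(H3).** At $u^0$, the value of $\tau_t$ is $W$ if $t=f(u)$, and $\emptyset$ otherwise. So the antecedent ${\sim}\tau_{f(u)}$ of $\theta$ has value $Z$, and $\theta$ has value $W$.

**(H4).** The comparison has a non-empty value only if $f(u)=s$ and $f(u+e_d)=t$ for some $u$. This is impossible when $(s,t)\notin K_d$.

**(H5).** The value of $\mu_d$ at $(u+e_d)^0$ is $U_u$. Thus $\chi$ has at $r$ the union of the sets $U_u\cap U_v$ such that
$$(u+e_1)+e_2\neq(v+e_2)+e_1.$$
This condition says that $u\neq v$, so the union is $Y$. Therefore $\langle\mathsf a\rangle(p\to @_i\chi)$ has value $\bigcup_u(U_u\Rightarrow Y)\subseteq Z$.

**(H6).** The value of $\langle\mathsf a\rangle p$ at $r$ is $\bigcup_uU_u\subseteq Z$. ∎

**Theorem 16 (Undecidability).** The sequent $S_D$ is computable from $D$. It contains one proposition symbol, one nominal, one modality and one comparison symbol. Moreover:

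1. $S_D$ has a cut-free proof in $\mathbf G$ with eleven sequents and one classical step.
2. $S_D$ is provable in $\mathbf J$ iff $D$ does not tile $\mathbb Z^2$.
3. If $D$ tiles a torus, then $S_D$ is refuted in a finite staged model.

In particular, provability in $\mathbf J$ is $\Sigma^0_1$-complete.

*Proof.* For item 1, work upwards. Apply ($\langle\mathsf a\rangle$L) to (H1), obtaining $@_i\langle\mathsf a\rangle x$. Apply ($\to$L) to (H6), and then to (H5). In both cases the second premiss closes by (@L) and (Ax). Two uses of ($\langle\mathsf a\rangle$R) put $@_xp$ and $@_x(p\to @_i\chi)$ in the remaining consequent. A classical step and (Ax) finish the proof. There are eight inferences and three axioms.

Items 2 and 3 follow from Lemmas 8, 14 and 15, taking $W$ to be a fork. Provability in $\mathbf J$ is recursively enumerable, and it is $\Sigma^0_1$-hard by Thm. 12. ∎

**Corollary 17.** No computable function of the length of $S_D$ bounds the number of symbols in a shortest proof of $S_D$ in $\mathbf J$, when one exists. Also, every calculus that extends $\mathbf J$ and is sound for finite staged models is undecidable.

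*Proof.* Up to renaming symbols absent from $S_D$, there are finitely many derivations of a given size, and they can be listed. A computable bound would therefore decide whether $D$ tiles $\mathbb Z^2$. A calculus as in the second claim proves $S_D$ when $D$ does not tile $\mathbb Z^2$, and does not prove it when $D$ tiles a torus. Now apply Thm. 12. ∎

Lemma 14 uses the jump $i{:}$ to make a proof generate new cells. For validity in staged models, where the graph is given in advance, keys are unnecessary.

**Theorem 18.** Consider sequents whose members have the form $@_i\varphi$ with no nominal in $\varphi$. Their validity in all staged models is undecidable. Their validity in all finite staged models is not recursively enumerable.

*Proof.* Take further proposition symbols $q_1,q_2$. Let $S'_D$ have consequent $@_i\langle\mathsf a\rangle\neg p$. Its antecedent consists of the following expressions, each prefixed by $@_i$, for $d\in\{1,2\}$ and $(s,t)\notin K_d$:
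$$\langle\mathsf a\rangle\top,\qquad[\mathsf a](\tau_1\lor\dots\lor\tau_\ell),\qquad\neg\langle\mathsf a\,\tau_s?\,\pi_d=\mathsf a\,\tau_t?\rangle,\tag{5}$$
$$\langle\mathsf a\rangle p\to\langle\mathsf a\rangle q_d,\qquad\neg\langle\mathsf a\,p?\,\pi_d\neq\mathsf a\,q_d?\rangle,\tag{6}$$
$$\neg\langle\mathsf a\,p?=\mathsf a\,(\neg p)?\rangle,\qquad\neg\langle\mathsf a\,q_1?\,\pi_2\neq\mathsf a\,q_2?\,\pi_1\rangle.\tag{7}$$

Suppose that $D$ tiles $C$, where $C$ is $\mathbb Z^2$ or a torus. Use the tree of Lemma 15 over the fork, with $V(p,u^0)=\{w_u\}$ and $V(q_d,u^0)=\{w_{u-e_d}\}$. The expressions in (5) hold. Both $\langle\mathsf a\rangle p$ and $\langle\mathsf a\rangle q_d$ have value $W\setminus\{w_*\}$. Each comparison in (6) and (7) has value $\emptyset$, being a union of sets $\{w_u\}\cap\{w_v\}$ with $u\neq v$, or of sets $\{w_u\}\cap\neg\{w_u\}$. Every cell is marked at some stage, so $w_*$ refutes $S'_D$.

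Conversely, suppose that a stage $w_*$ refutes $S'_D$ in some model. By (5), cells exist, and each satisfies some $\tau_t$. In particular, each has $\pi_1$- and $\pi_2$-successors.

Let $x$ be a cell. Since the consequent fails, $p$ holds at $x$ at some stage $w\ge w_*$. By (6), there are cells $x_d$ where $q_d$ holds at $w$, and every $\pi_d$-successor of $x$ has the data value of $x_d$. Let $x'$ be a cell with $x'\approx x$. By (7), $p$ holds at $x'$ at some stage $w'\ge w$. So by (6), the $\pi_d$-successors of $x'$ also have the data value of $x_d$.

Following $\pi_d$ therefore defines a function $F_d$ on the data values of cells. The second expression in (7), applied to $x_1$ and $x_2$ at $w$, shows that $F_1$ and $F_2$ commute. For each value, choose a cell with that value and a tile it carries. Starting from any such value $b$, give $(u_1,u_2)\in\mathbb N^2$ the tile chosen for $F_1^{u_1}F_2^{u_2}(b)$. By (5) this is a tiling, so $D$ tiles $\mathbb Z^2$.

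By Thm. 12, both validity problems are undecidable. Refutability in a finite staged model is recursively enumerable, so its complement is not. ∎

## 8 Intermediate Calculi

The abbreviation for $\land$ places a double negation on tests. We now show that the result does not depend on this, and that it survives much of classical propositional reasoning.

In this section $\land$ and $\lor$ are primitive. They are interpreted by intersection and union, and $\langle\psi?\rangle\varphi$ uses the primitive $\land$. Let $\mathbf J^+$ be $\mathbf J$ with the usual left and right rules for $@_i(\varphi\land\psi)$ and $@_i(\varphi\lor\psi)$.

The new rules are sound stage by stage. They give (Test) and the new cases of (Id). So Lemmas 8, 9 and 14 hold for $\mathbf J^+$ with the same proofs. Prop. 4(3) now holds without the double negation. Hence Lemma 15 holds for every $C$-marking, regular or not.

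**Definition 19.** Let $L$ be an intermediate propositional logic. The calculus $\mathbf J_L$ extends $\mathbf J^+$ with an axiom $\vdash @_j\varphi$ for every nominal $j$ and every substitution instance $\varphi$ of a formula of $L$. The logic $L$ has *infinite width* if, for every $m\ge2$, it omits
$$\bigvee_{s=1}^m\Big(p_s\to\bigvee_{t\neq s}p_t\Big).\tag{8}$$

Examples are intuitionistic logic, the logic of weak excluded middle, and the logic of frames of height two [9].

**Theorem 20.** If $L$ has infinite width, then provability in $\mathbf J_L$ is undecidable.

*Proof.* If $D$ does not tile $\mathbb Z^2$, then $\mathbf J_L$ proves $S_D$ by Lemma 14. Suppose that $D$ tiles a torus $C$. Take (8) with $m=|C|$, and index its variables by $C$.

Let $W$ be the canonical Kripke model of $L$. The formulas true throughout $W$ are exactly those of $L$ [9, Ch. 5]. So some stage $w_*$ fails to force (8). This says that the truth sets $U_u$ of the variables $p_u$ form a $C$-marking. Lemma 15 gives a staged model over $W$ that refutes $S_D$.

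The graph of this model is finite, and $U_u$, $Y$ and $Z$ are truth sets of propositional formulas. By induction, so is every value $\|\varphi\|_n$, under every assignment. Since $L$ is closed under substitution, all axioms of $\mathbf J_L$ are valid in the model. By Lemma 8, $\mathbf J_L$ does not prove $S_D$. Now apply Thm. 12. ∎

For frames of bounded height, we can locate the boundary exactly.

**Theorem 21.** Let $\mathcal F$ be a class of posets with least elements, with a common finite bound on the lengths of their chains. In the language with primitive $\land$ and $\lor$, validity in all staged models over members of $\mathcal F$ is decidable iff there is a finite bound on the sizes of these members.

*Proof.* A poset whose chains have at most $b$ elements is a union of $b$ antichains. So if the sizes are unbounded, members of $\mathcal F$ contain arbitrarily large finite antichains. For any torus $C$, take an antichain $(w_u)_{u\in C}$ and put $U_u=\{w\mid w\ge w_u\}$. This is a $C$-marking. Undecidability follows from Lemmas 8, 14 and 15 and Thm. 12.

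If the sizes are bounded, then $\mathcal F$ has finitely many isomorphism types. It suffices to treat one finite $W$. Take a new symbol $q_v$ for each proposition symbol $q$ and each $v\in W$. For $w\in W$, define
$$q^w=\bigvee_{v\le w}q_v,\qquad(\varphi\to\psi)^w=\bigwedge_{v\ge w}(\varphi^v\to\psi^v),$$
and let $(\cdot)^w$ commute with all other constructs, including tests.

A hybrid data model determines a staged model over $W$, where $w\in V(q,n)$ iff $q^w$ holds at $n$. Every staged model over $W$ arises in this way. By induction along Def. 3, $w\in\|\varphi\|_n$ iff $\varphi^w$ holds at $n$. So $\Gamma\vdash\Delta$ is valid in all staged models over $W$ iff $\Gamma^w\vdash\Delta^w$ is valid for every $w$. This is decidable, because validity in $\mathrm{HXPath_D}$ is [4, 5]. ∎

## 9 Final Remarks

The completeness theorem for $\mathbf G$ can be sharpened to one classical step per expression in the consequent, and no further. The sequents that need no such step form an undecidable set.

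The construction of squares in Lemma 14 relies on (Dec), which comes from the side expressions allowed in (NEqR). Our proof therefore does not cover the weaker calculus in which (NEqR) is restricted as well, and we leave its decidability open. We also leave open the classification for frames of bounded width and unbounded height.
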